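# Matching the Best Large-Margin Intervention in Cooperative Learning on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networked agents classify the same object and then average their predictions according to the Friedkin–Johnsen model. Haddadan, Xin and Gao asked which classifiers to improve in order to make the network accurate, and gave algorithms for two surrogates of accuracy. We treat accuracy itself, on every undirected network and with correlated errors. We need three conditions: no small set of classifiers is too reliable, selected agents count as correct, and the benchmark of $k$ agents is credited only for corrections with a margin. For fixed model parameters, we match the benchmark's expected number of corrections, up to an additive $1/\mathrm{poly}(n)$, using $O(k\log k\log n)$ agents. We meet individual targets for all agents at once, up to $\epsilon$, using $O(k\log(1/\epsilon))$ agents, whatever the size of the network. For total accuracy up to an additive $k$, an overhead polylogarithmic in $n/k$ suffices, and a logarithmic one is necessary under the Small-Set Expansion Hypothesis. If undirectedness or any of the three conditions is dropped, total accuracy inherits the hardness of Densest $k$-Subgraph.

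## 1 Introduction

Classifiers with different owners increasingly work side by side. Intrusion detectors in neighboring organizations exchange alerts, and users of a social platform tell each other whether a picture looks fake. The owners may refuse to share data or parameters. They do share verdicts, and each verdict is pulled toward those of the neighbors. Retraining one classifier can therefore help agents far away from it.

Haddadan, Xin and Gao [1] formalized this setting and asked which $k$ classifiers a planner should improve to make the network as accurate as possible. Their guarantees concern two surrogates. One is the total movement of the predictions toward the truth. The other is the number of faulty predictions that move toward the truth by any positive amount. Neither checks whether a prediction becomes correct.

The difference is sharp in the Friedkin–Johnsen (FJ) model [2] on a connected undirected graph. There the first surrogate does not depend on the graph. The second credits every faulty agent whenever one selected classifier has erred.

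This paper studies the predictions that do become correct. Their number is not submodular, because an agent may need many improved neighbors before her verdict changes. In general the problem contains Densest $k$-Subgraph. We show that reciprocal influence, together with three explicit conditions, removes this obstacle. The main reason is a maximum principle. It lets us replace arbitrarily strong interventions at a few agents by ordinary interventions at distinct agents, at a constant factor in cost.

### 1.1 Related Work

**Cooperative learning.** The closest work is [1]. It gives an exact algorithm for the first surrogate, and NP-hardness and a $(1-1/e)$-approximation for the second. It shows that innate error rates alone do not suffice to optimize the second. It also proposes, as a future direction, improvements that vary with the agent and the object. Our algorithms allow such improvements.

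**Interventions in social networks.** Greedy seeding goes back to Kempe, Kleinberg and Tardos [3]. In the FJ model, the sum of expressed opinions has been optimized under several kinds of intervention [4, 5]. Threshold objectives have been harder. The probability of winning an election through influence is not submodular [6]. Maximizing the FJ median by changing susceptibilities is inapproximable, and is handled by heuristics except on directed trees [7]. Control of the median by rewiring is studied in [8]. We know of no earlier polylogarithmic guarantee for the number of correct agents on general undirected FJ networks.

**Sources of our tools.** Our relaxation is a covering linear program with violations [9]. We solve it approximately with the greedy analysis of partial cover [10], using single-source vectors reminiscent of local PageRank clustering [11]. The maximum principle and the dyadic capacity argument are classical potential theory; for the latter see [12]. Scanning in order and then discarding the half with large interference is familiar from wireless scheduling [13]. Our tail bound follows Impagliazzo and Kabanets [14]. Lemma A.2 is a version of the spectral-profile algorithm of Raghavendra, Steurer and Tetali [15]. The hardness results start from [16, 17].

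### 1.2 Summary of Contributions

All our algorithms are for undirected FJ networks. They assume fallible classifiers (Assumption 3.1), count selected agents as correct, and compete with $k$ agents whose corrections have a margin. In this list the model parameters are constants.

1. We match the optimal expected number of corrections, up to an additive $1/\mathrm{poly}(n)$, with $O(k\log k\log n)$ agents (Theorem 3.3). The algorithm needs one histogram per agent and never sees the correlations between agents.
2. We meet all individual targets, up to $\epsilon$, with $O(k\log(1/\epsilon))$ agents (Theorem 3.7).
3. For the aggregate problem with additive error $k$, an overhead of $O(\log^5(2n/k))$ suffices. An overhead of $\Omega(\log(n/k))$ is needed at constant $n/k$ under the Small-Set Expansion Hypothesis (Theorems 3.4 and 3.5).
4. Dropping any one of the four restrictions makes the aggregate problem hard within almost polynomial factors, assuming the Almost-Exponential Time Hypothesis (Theorem 3.6).

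## 2 Models and Problem Definition

An object $a$ is drawn from $\Omega$ and has a label $y(a)\in\{-1,+1\}$. Each agent $j\in V=[n]$ makes an *innate prediction* $\hat y_j(a)\in\{-1,+1\}$. Write $\xi_j=y(a)\hat y_j(a)$, so that $\xi_j=-1$ means that classifier $j$ errs. The joint law of $\xi$ is $\pi$.

The network has nonnegative rational weights $W$ and Laplacian $L=\mathrm{diag}(W\mathbf 1)-W$. It is undirected, meaning that $W$ is symmetric, unless we say otherwise. The FJ dynamics converge to the *expressed predictions* $\bar W\hat y(a)$, where
$$\bar W=(I+L)^{-1}.$$
Put $Z=\bar W\xi$. As in [1], agent $i$ is *faulty* when $Z_i<0$. Let $p_i=\mathbb P(Z_i<0)$.

### 2.1 Statement of Problems

**Improving selected classifiers.** The planner selects $S\subseteq V$. For $j\in S$, the innate prediction becomes
$$(1-\varphi_j(a))\,\hat y_j(a)+\varphi_j(a)\,y(a),\qquad \varphi_j(a)\in[\varphi,1].$$
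Only the lower bound $\varphi>0$ is known to the planner. Let $Z^S$ be the new value of $Z$.

**Gain and margin.** For $\eta\ge0$ define
$$
\mathcal G_i^\eta(S)=
\begin{cases}
\mathbb P\big(Z_i<0,\ Z_i^S\ge0,\ Z_i^S-Z_i\ge\eta\bar W_{ii}\big)& i\notin S,\\
p_i& i\in S.
\end{cases}
$$
The *gain* of agent $i$ is $\mathcal G_i=\mathcal G_i^0$, and $\mathcal G=\sum_i\mathcal G_i$ is the expected number of corrected faults.

Selected agents count as correct, just as seeds count as reached in influence maximization. When $\varphi>1/2$ this is literally attainable, since an improved classifier always has the right sign.

The *margin* $\eta$ is measured in units of $\bar W_{ii}$, the weight of the agent's own vote. It excludes only corrections of near-ties, those with $-\eta\bar W_{ii}<Z_i<0$.

**Problem 1 (Aggregate accuracy).** Given $2\le k\le n$, find a small set whose gain is nearly
$$\mathrm{OPT}_\eta(k)=\max_{|S|\le k}\sum_i\mathcal G_i^\eta(S).$$

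**Problem 2 (Egalitarian accuracy).** Given targets $\theta_i\in[0,p_i]$, find a small set that gives every agent $i$ a gain of nearly $\theta_i$.

The benchmark can be far larger than $k$. On the unweighted complete graph with independent coin-flip classifiers and $\varphi=1$, selecting $\Theta(\sqrt n)$ agents corrects $\Theta(n)$ expected faults with margin $\Theta(\sqrt n)$.

## 3 Summary of Results

Fix $\eta>0$, $\gamma\in(0,1]$ and $\epsilon\in(0,1/2]$. Set
$$r=\Big\lceil\frac4\gamma\ln\frac1\epsilon\Big\rceil,\qquad C=\frac{2}{\gamma\varphi}+\frac{8r}{\eta}.$$
For constant $\eta,\gamma,\varphi$ we have $C=O(\log(1/\epsilon))$.

**Assumption 3.1 (Fallibility).** For every agent $i$ and every $T\subseteq V$ with $|T|\le r$,
$$\mathbb P\big(Z_i<0\text{ and }\xi_j=1\text{ for all }j\in T\big)\le(1-\gamma)^{|T|}.$$

This holds for $r$-wise independent classifiers with error rates at least $\gamma$. It also holds for an arbitrary joint distribution followed by independent flips with probability $\gamma\le 1/2$. Whole communities may err together, and classifiers may be worse than a coin flip.

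**Assumption 3.2 (Knowledge of $\pi$).** Besides $W$ and the parameters, the algorithm receives a finitely supported estimate of the law of each $Z_i$. The estimate gives the probability of every interval to within $\epsilon$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\epsilon^{-2}\log n)$ labeled objects per agent give such estimates with high probability.

### 3.1 Optimizing the aggregate objective function

**Theorem 3.3.** On every undirected network, under Assumptions 3.1 and 3.2, a deterministic polynomial-time algorithm outputs $S$ with
$$|S|\le208\,Ck(\log_2k+4),\qquad \mathcal G(S)\ge\mathrm{OPT}_\eta(k)-3\epsilon n.$$

If selected agents are instead judged by their expressed predictions, the guarantee drops by at most $|S|$. The next theorem is better when $k$ is close to $n$.

**Theorem 3.4.** Under the same hypotheses, a randomized algorithm outputs, with probability at least $2/3$, a set $S$ with
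$$|S|=O\Big(Ck\log^4\frac{n}{k\epsilon}\Big),\qquad \mathcal G(S)\ge\mathrm{OPT}_\eta(k)-4\epsilon n.$$
Its running time is polynomial in the input size and $1/\epsilon$.

Taking $\epsilon=k/(4n)$ gives additive error $k$ with overhead $O(\log^5(2n/k))$, for constant $\eta,\gamma,\varphi$. We next show that this has the right form. Following [16], a problem is *SSE-hard* if Small-Set Expansion reduces to it in polynomial time. Such a problem is NP-hard under the Small-Set Expansion Hypothesis.

**Theorem 3.5.** There is $c_0>0$ such that the following holds for arbitrarily large constants $\lambda$. Given an instance and a number $g\ge2k$, it is SSE-hard to distinguish
$$\mathrm{OPT}_1(k)\ge g\qquad\text{from}\qquad\mathrm{OPT}_0(c_0k\ln\lambda)<g/2.$$
This holds on undirected instances with $n/k=\lambda+o(1)$, $\varphi=1$, and independent classifiers of error rate $1/2$.

The *Almost-Exponential Time Hypothesis* [17] says that 3SAT on $N$ variables has no $O(2^{N^{1-\delta}})$-time algorithm for any constant $\delta>0$.

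**Theorem 3.6.** Start from undirected instances with $\eta=\varphi=1$ and independent classifiers of error rate at least $1/4$. Make any one of these changes:

- **(a)** allow directed networks;
- **(b)** take $\eta=0$;
- **(c)** allow classifiers that never err;
- **(d)** judge selected agents by their expressed predictions, like all other agents.

Assume the Almost-Exponential Time Hypothesis, fix $\delta\in(0,1)$, and put $\beta=2^{(\log_2 n)^{1-\delta}}$. Then no deterministic polynomial-time algorithm distinguishes $\mathrm{OPT}_\eta(k)\ge g$ from $\mathrm{OPT}_0(\beta k)\le g/\beta$, for a given $g>0$.

### 3.2 Optimizing the egalitarian objective function

**Theorem 3.7.** Let $k$ be the least size of a set $S^*$ with $\mathcal G_i^\eta(S^*)\ge\theta_i$ for all $i$. On every undirected network, under Assumptions 3.1 and 3.2, a deterministic polynomial-time algorithm outputs $S$ with
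$$|S|\le26\,Ck,\qquad \mathcal G_i(S)\ge\theta_i-3\epsilon\quad\text{for every }i.$$

The overhead does not depend on $n$, $k$ or the graph.

## 4 Algorithms

All three algorithms first solve a fractional problem. In it, agent $j$ receives a *dose* $x_j\ge0$, which may exceed one, and agent $i$ feels the *potential* $(\bar Wx)_i$. The doses are then converted to a set. The lemmas of this section are proven in Appendix A.

### 4.1 From doses to agents

**Procedure $\mathsf{Scan}(x)$.** Let $u=\bar Wx$ and $U=\{i:u_i\ge\bar W_{ii}\}$. Start with $S=\emptyset$ and visit $U$ in nonincreasing order of $u_i$. Add $i$ to $S$ if currently $(\bar W\mathbf 1_S)_i<u_i$.

**Lemma 4.1.** On an undirected network, the output of $\mathsf{Scan}(x)$ satisfies $|S|\le12\|x\|_1$. Moreover, $(\bar W\mathbf 1_S)_i\ge u_i$ for every $i\in U\setminus S$.

So distinct agents can reproduce any potential wherever it is worth at least one's own vote. The only exceptions are the selected agents themselves.

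Let $\widehat{\mathbb P}$ and $\hat p_i$ denote the estimates of Assumption 3.2. Define
$$F_i(t)=\widehat{\mathbb P}(-2t\le Z_i<0)\cdot\mathbf 1(2t\ge\eta\bar W_{ii}),\qquad
\Phi_i(x)=\begin{cases}\hat p_i&x_i\ge1,\\F_i((\bar Wx)_i)&x_i<1.\end{cases}$$
Let $\Phi=\sum_i\Phi_i$. All these functions are nondecreasing. Finally, put
$$\mathsf{Round}(x)=\{i:x_i\ge1\}\cup\mathsf{Scan}(Cx).$$

**Lemma 4.2.** Under Assumptions 3.1 and 3.2, the following hold for every agent $i$.

1. Every set $S$ satisfies $\mathcal G_i^\eta(S)\le\Phi_i(\mathbf 1_S)+\epsilon$.
2. For every $x\ge0$, the set $S=\mathsf{Round}(x)$ satisfies $|S|\le13C\|x\|_1$ and $\mathcal G_i(S)\ge\Phi_i(x)-2\epsilon$.

### 4.2 The aggregate objective function

Let $\Phi^*=\max_{|S|\le k}\Phi(\mathbf 1_S)$. Doses have no upper limit, so a large dose at one agent can stand in for a coalition of agents. This makes $\Phi^*$ approachable.

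**Lemma 4.3.** In deterministic polynomial time we can find $x\ge0$ with $\|x\|_1\le16k(\log_2k+4)$ and $\Phi(x)\ge\Phi^*$.

**Lemma 4.4.** In time polynomial in the input size and $1/\epsilon$, we can find, with probability at least $2/3$, a vector $x\ge0$ with $\|x\|_1=O(k\log^4\frac n{k\epsilon})$ and $\Phi(x)\ge\Phi^*-\epsilon n$.

**Proof of Theorems 3.3 and 3.4.** Part 1 of Lemma 4.2 gives $\Phi^*\ge\mathrm{OPT}_\eta(k)-\epsilon n$. Take $x$ from Lemma 4.3 or Lemma 4.4, respectively, and output $\mathsf{Round}(x)$. Part 2, summed over the agents, gives the stated bounds. ∎

### 4.3 The egalitarian objective function

**Proof of Theorem 3.7.** Ignore the agents with $\theta_i\le\epsilon$. For each other agent, let $\tau_i>0$ be the least $t$ with $F_i(t)\ge\theta_i-\epsilon$. It exists because $F_i$ is right-continuous and eventually equals $\hat p_i\ge\theta_i-\epsilon$. Solve
$$\min\|x\|_1\quad\text{subject to}\quad x\ge0,\qquad x_i+\frac{(\bar Wx)_i}{\tau_i}\ge1\ \text{ for these }i.$$
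By part 1 of Lemma 4.2, $\mathbf 1_{S^*}$ is feasible, so the optimum has $\|x\|_1\le k$. In each constraint one of the two terms is at least $1/2$. Hence $\Phi_i(2x)\ge\theta_i-\epsilon$. Output $\mathsf{Round}(2x)$ and apply part 2. ∎

## Conclusion

On undirected FJ networks with fallible classifiers, and with selected agents counted as correct, the best large-margin intervention can be matched up to a small additive error. The overhead is polylogarithmic for total accuracy and independent of the network for individual targets.

**Limitations and Future Directions.**

1. We select more than $k$ agents. Theorem 3.5 shows that some overhead is needed for the aggregate problem, but its exact order is open.
2. If all weighted degrees are at most $d$, then $\bar W_{ii}\ge1/(1+d)$, so $k$ agents can move at most $2k(1+d)/\eta$ agents by the margin. The aggregate theorems therefore say most about networks with large degrees.
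3. We do not treat signed weights or finitely many rounds of averaging.

## A Additional material: proofs and details of algorithms

We write $t_+=\max(t,0)$ and $c(U)=\sum_{i\in U}c_i$. The *energy* of $f\in\mathbb R^V$ and the *capacity* of $U\subseteq V$ are
$$\mathcal E(f)=f^{\mathsf T}(I+L)f=\sum_if_i^2+\sum_{i<j}W_{ij}(f_i-f_j)^2,$$
$$\mathrm{cap}(U)=\min\{\|x\|_1:x\ge0,\ \bar Wx\ge1\text{ on }U\}.$$
The following facts are standard.

**Lemma A.1.**

1. $\bar W$ is symmetric and nonnegative, and $\bar W\mathbf 1=\mathbf 1$. For nonzero $\nu\ge0$, the maximum of $\bar W\nu$ is attained on the support of $\nu$. In particular, $\bar W_{ij}\le\bar W_{ii}$.
2. If $f\ge1$ on $U$, then $\mathrm{cap}(U)\le\mathcal E(f)$.
3. Let $u=\bar Wx$ with $x\ge0$, and let $s\ge0$, $\delta>0$. Then $f=\min\{1,(u-s)_+/\delta\}$ has $\mathcal E(f)\le\|x\|_1/\delta$.

*Proof.* (1) Symmetry and $\bar W\mathbf 1=\mathbf 1$ follow from the same properties of $I+L$. The vector $u=\bar W\nu$ satisfies $\nu_i=u_i+\sum_jW_{ij}(u_i-u_j)$. At a minimum of $u$ this gives $u_i\ge\nu_i\ge0$. At a maximum it gives $\nu_i\ge u_i>0$.

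(2) By LP duality there is $\nu\ge0$, supported on $U$, with $\bar W\nu\le\mathbf 1$ and $\|\nu\|_1=\mathrm{cap}(U)$. By Cauchy–Schwarz,
$$\|\nu\|_1^2\le\langle\nu,f\rangle^2\le(\nu^{\mathsf T}\bar W\nu)\,\mathcal E(f)\le\|\nu\|_1\mathcal E(f).$$

(3) We have $\delta f_i^2\le f_iu_i$ and $\delta(f_i-f_j)^2\le(f_i-f_j)(u_i-u_j)$. Therefore $\delta\mathcal E(f)\le f^{\mathsf T}(I+L)u=\langle f,x\rangle\le\|x\|_1$. ∎

### A.1 Missing proofs from Section 4.1: rounding

**Proof of Lemma 4.1.** An agent of $U\setminus S$ satisfied $(\bar W\mathbf 1_S)_i\ge u_i$ when visited, and later additions preserve this.

For the size, assume $S\neq\emptyset$. Write $i\prec j$ if $i$ was added to $S$ before $j$. Then $u_i\ge u_j$, and the selection rule gives $\sum_{i\prec j}\bar W_{ji}<u_j$. Using the symmetry of $\bar W$,
$$\sum_{i\in S}\sum_{j\in S}\frac{\bar W_{ij}}{u_j}
\le\sum_{j\in S}\frac{\bar W_{jj}}{u_j}+2\sum_{j\in S}\frac1{u_j}\sum_{i\prec j}\bar W_{ji}\le3|S|.$$
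So the set $S'$ of agents $i\in S$ whose inner sum on the left is at most $6$ has $|S'|\ge|S|/2$.

Let $\nu_j=1/u_j$ on $S'$ and $\nu_j=0$ elsewhere. Then $\bar W\nu\le6$ on the support of $\nu$. By Lemma A.1(1), this bound holds everywhere. Hence
$$|S|\le2|S'|=2\langle\nu,\bar Wx\rangle=2\langle\bar W\nu,x\rangle\le12\|x\|_1.\qquad∎$$

**Proof of Lemma 4.2.** For any $S$ and any object,
$$2\varphi\sum_{j\in S:\,\xi_j=-1}\bar W_{ij}\ \le\ Z_i^S-Z_i\ \le\ 2(\bar W\mathbf 1_S)_i.\tag{1}$$

*Part 1.* For $i\in S$ the claim is $p_i\le\hat p_i+\epsilon$. For $i\notin S$, put $t=(\bar W\mathbf 1_S)_i$. By (1), a correction with margin $\eta$ requires both $2t\ge\eta\bar W_{ii}$ and $-2t\le Z_i<0$. Its probability is thus at most $F_i(t)+\epsilon$.

*Part 2.* Lemma 4.1 gives $|S|\le\|x\|_1+12C\|x\|_1\le13C\|x\|_1$. Put $t=(\bar Wx)_i$. The bound on the gain is immediate if $i\in S$ or $2t<\eta\bar W_{ii}$. Otherwise $x_i<1$ and $Ct\ge4r\bar W_{ii}$, so Lemma 4.1 applies to $i$:
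$$M:=(\bar W\mathbf 1_S)_i\ge Ct\ge4r\bar W_{ii}.$$

Let $B$ be the event that $Z_i<0$ and $\sum_{j\in S:\xi_j=-1}\bar W_{ij}<\gamma M/2$. Draw $r$ members of $S$, independently of each other and of the object, choosing $j$ with probability $\bar W_{ij}/M$. Let $T$ be the set of agents drawn. For an object in $B$, all of $T$ is correct with probability at least $(1-\gamma/2)^r$.

Each agent is drawn with probability at most $\bar W_{ii}/M\le1/(4r)$. So each draw is new with conditional probability at least $3/4$. Assumption 3.1 now gives
$$\mathbb P(B)\,(1-\gamma/2)^r\le\mathbb E\,(1-\gamma)^{|T|}\le(1-3\gamma/4)^r.$$
Thus $\mathbb P(B)\le(1-\gamma/4)^r\le\epsilon$.

If $-2t\le Z_i<0$ and $B$ does not occur, then (1) gives $Z_i^S-Z_i\ge\varphi\gamma Ct\ge2t$, and the fault is corrected. Therefore
$$\mathcal G_i(S)\ge\mathbb P(-2t\le Z_i<0)-\epsilon\ge F_i(t)-2\epsilon.\qquad∎$$

### A.2 Missing proofs from Section 4.2: choosing the doses

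**Proof of Lemma 4.3.** Create a *demand* $d=(i,s)$ for each negative value $s$ in the estimated law of $Z_i$. Give it weight $\omega_d=\widehat{\mathbb P}(Z_i=s)$, and set
$$\tau_d=\tfrac12\max\{|s|,\eta\bar W_{ii}\},\qquad A_{dv}=\frac{\bar W_{iv}}{\tau_d}+\mathbf 1(v=i).$$
Say that $x$ *meets* $d$ if $(Ax)_d\ge1$. Let $\mathrm{val}(x)$ be the total weight met.

The function $\Phi(x)$ counts the weight of $d$ exactly when $x_i\ge1$ or $(\bar Wx)_i\ge\tau_d$. Hence $\Phi(x)\le\mathrm{val}(x)\le\Phi(2x)$. It suffices to find $x$ with $\mathrm{val}(x)\ge\Phi^*$ and $\|x\|_1\le8k(\log_2k+4)$, and then double it.

Put $A'_{dv}=2\min\{A_{dv},1\}$ if $A_{dv}\ge1/(2k)$, and $A'_{dv}=0$ otherwise. Solve
$$\max\sum_d\omega_d\zeta_d\quad\text{subject to}\quad0\le\zeta_d\le1,\quad\zeta_d\le(A'x^\circ)_d,\quad x^\circ\ge0,\quad\|x^\circ\|_1\le k.$$
If $|S|\le k$ and $\mathbf 1_S$ meets $d$, then $(A'\mathbf 1_S)_d\ge1$, because the discarded entries sum to at most $1/2$. So the LP value is at least $\Phi^*$.

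Call $d$ *heavy* if $\zeta_d\ge1/2$ and *light* otherwise. The vector $4x^\circ$ meets all heavy demands. It remains to meet light demands of total weight at least $\Lambda=\sum_{d\text{ light}}\omega_d\zeta_d$.

Let $J=\lceil\log_2 (2k)\rceil$. A pair $(v,m)$ with $m\in\{1,2,4,\dots,2^J\}$ has cost $m$, and *covers* $d$ if $mA_{dv}\ge1$. While the covered light weight is below $\Lambda$, choose the pair that covers the most new light weight per unit cost. Add dose $m$ at $v$.

Consider one such step, and let $\rho$ be the best ratio. Since $\zeta_d<1/2$ for light demands, the uncovered light demands have $\sum\omega_d\zeta_d>\Lambda/2$. By considering the least $m$ with $mA_{dv}\ge1$, we also have
$$A'_{dv}\le4\sum_m\frac{\mathbf 1(mA_{dv}\ge1)}m.$$
Multiply by $\omega_dx^\circ_v$ and sum over $v$ and the uncovered light demands. This gives $\Lambda/2\le4k(J+1)\rho$.

All steps before the last cover weight less than $\Lambda$ in total, so they cost at most $8k(J+1)$. The last step costs less than $4k$. Together with $4x^\circ$, the total is at most $8k(J+2)\le8k(\log_2k+4)$. ∎

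For Lemma 4.4 we need to find sets of small capacity. The next lemma adapts [15]. We prove it in the form that we use.

**Lemma A.2.** Let $c\in\mathbb R_{\ge0}^V$, $w>0$ and $R\ge e$ satisfy $c(V)\le Rw$. Suppose some nonzero $f\ge0$ has $c(\mathrm{supp}f)\le w$ and $\mathcal E(f)\le\lambda\sum_ic_if_i^2$. Without knowing $f$ or $\lambda$, we can find, with probability at least $1-\delta$, a set $U$ with
$$0<c(U)\le32w,\qquad\mathrm{cap}(U)\le128\,\lambda\,c(U)\ln R.$$
The time is polynomial in the input size, $R$ and $\log(1/\delta)$.

*Proof.* Solve the semidefinite program that minimizes $\sum_i\|v_i\|^2+\sum_{i<j}W_{ij}\|v_i-v_j\|^2$ subject to
$$\sum_ic_i\|v_i\|^2=1,\qquad\langle v_i,v_j\rangle\ge0,\qquad\Big\|\sum_ic_iv_i\Big\|^2\le w.$$
A multiple of $f$ is feasible by Cauchy–Schwarz, so the value is at most $\lambda$. As usual, we suppress negligible errors from finite precision.

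Let $b=\sqrt{\ln R}$ and let $g$ be a standard Gaussian vector. Define
$$h_i=\|v_i\|\exp\big(b\langle g,v_i\rangle/\|v_i\|-b^2\big),$$
with $h_i=0$ when $v_i=0$. If $\rho_{ij}\in[0,1]$ is the cosine of the angle between $v_i$ and $v_j$, then
$$\mathbb E\,h_ih_j=\|v_i\|\|v_j\|e^{-b^2(1-\rho_{ij})},\qquad\mathbb E\,h_i^2h_j^2\le R^4\|v_i\|^2\|v_j\|^2.$$
For $\rho\in[0,1]$, convexity gives $1-b^2(1-\rho)\le e^{-b^2(1-\rho)}\le1/R+\rho$. Put $M_1=\sum c_ih_i$ and $M_2=\sum c_ih_i^2$. It follows that
$$\mathbb E\,\mathcal E(h)\le b^2\lambda,\qquad\mathbb EM_1^2\le\frac{c(V)}R+w\le2w,\qquad\mathbb EM_2=1,\qquad\mathbb EM_2^2\le R^4.$$

Let $Y=M_2-\mathcal E(h)/(4b^2\lambda)-M_1^2/(8w)$. Then
$$\tfrac12\le\mathbb EY\le\mathbb E[M_2\mathbf 1(Y>0)]\le R^2\sqrt{\mathbb P(Y>0)}.$$
So, with probability $1-\delta$, one of $O(R^4\log(1/\delta))$ samples has $Y>0$. Fix such a sample.

Put $\theta=M_2/(4M_1)$ and $h'=(h-\theta)_+$. Then
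$$\sum_ic_i(h_i')^2\ge M_2-2\theta M_1=\frac{M_2}2,\qquad c(\mathrm{supp}\,h')\le\frac{M_1}\theta\le32w,\qquad\mathcal E(h')\le\mathcal E(h)\le4b^2\lambda M_2.$$
For $s\in\mathbb Z$, let $U_s=\{h'\ge2^s\}$ and $f_s=\min\{(h'-2^{s-1})_+,2^{s-1}\}$. The $f_s$ are nonnegative nondecreasing functions of $h'$ that sum to $h'$. Hence $\sum_s\mathcal E(f_s)\le\mathcal E(h')$. Applying Lemma A.1(2) to $f_s/2^{s-1}$ gives
$$\sum_s4^s\mathrm{cap}(U_s)\le16b^2\lambda M_2.$$
On the other hand, $\sum_s4^sc(U_s)\ge\frac14\sum_ic_i(h_i')^2\ge M_2/8$. So some $U_s$ satisfies the lemma. The algorithm examines all upper level sets of all samples with $0<c(U)\le32w$, and returns one that minimizes $\mathrm{cap}(U)/c(U)$. ∎

**Proof of Lemma 4.4.** Let $\ell=\lceil\log_2\frac n{k\epsilon}\rceil+1$ and $R=\ell/\epsilon$, so that $\ln R\le2\ell$. The *levels* are the numbers $t=2^jk/n$ for $1\le j\le\lceil\log_2(n/k)\rceil$. There are at most $\ell$ of them. Let $K$ be a sufficiently large absolute constant.

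*The algorithm.* Start from $x=(k/n)\mathbf 1$. A *move* adds a nonnegative vector to $x$. Its cost is the $\ell_1$ norm of that vector, and its efficiency is the increase in $\Phi$ per unit cost. There are two kinds of candidate moves.

- Add a unit dose at an agent with $x_i<1$.
- Choose a level $t$ and a power of two $w\in[\epsilon n/\ell,4n]$. Run Lemma A.2 with weights $c_i^t=(F_i(t)-\Phi_i(x))_+$. If it returns a set $U$, add $t$ times an optimal vector for $\mathrm{cap}(U)$. This costs $t\,\mathrm{cap}(U)$ and raises $\Phi$ by at least $c^t(U)$.

Repeatedly make the most efficient candidate move of cost at most $K\ell^2k$. Stop when there is none, or when the moves have cost more than $K\ell^4k$ in total. Each move brings some $x_i$ to at least one, or some potential to a new level, for the first time. So there are at most $n(\ell+1)$ moves. With a small failure parameter, all calls to Lemma A.2 succeed together with probability at least $2/3$.

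*A good move exists.* Let $S^*$ attain $\Phi^*$ and put $u=\bar W\mathbf 1_{S^*}\le\mathbf 1$. Suppose $\Delta=\Phi^*-\Phi(x)\ge\epsilon n$. We claim that some allowed move has efficiency at least $\Delta/(K\ell^3k)$.

An agent $i\notin S^*$ with $u_i\le k/n$ has $\Phi_i(\mathbf 1_{S^*})\le\Phi_i(x)$. Every other agent outside $S^*$ has $t/2<u_i\le t$ for some level $t$. Therefore
$$\Delta\le\sum_{i\in S^*}(\hat p_i-\Phi_i(x))+\sum_tc^t(\{u>t/2\}).$$
If the first sum is at least $\Delta/2$, some unit dose has efficiency at least $\Delta/(2k)$.

Otherwise fix a level $t$ with $c^t(\{u>t/2\})\ge\Delta/(2\ell)$, and write $c=c^t$. For $0\le j\le2\ell$, put $s_j=t/2-jt/(8\ell)$ and $U_j=\{u>s_j\}$. The weights $c(U_j)$ lie between $\epsilon n/(2\ell)$ and $n$, and $2^{2\ell}\ge2\ell/\epsilon$. So some $j<2\ell$ has $c(U_{j+1})\le2c(U_j)$. Set $w_0=c(U_j)\ge\Delta/(2\ell)$.

The function $f=\min\{1,8\ell(u-s_{j+1})_+/t\}$ equals one on $U_j$ and has support $U_{j+1}$. By Lemma A.1(3), $\mathcal E(f)\le8\ell k/t$. Apply Lemma A.2 with the power of two $w\in[2w_0,4w_0)$ and with $\lambda=8\ell k/(tw_0)$. It returns $U$ with $c(U)\le128w_0$ and
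$$t\,\mathrm{cap}(U)=O(\ell^2k)\,\frac{c(U)}{w_0}.$$
This move costs $O(\ell^2k)$. Its efficiency is $\Omega(w_0/(\ell^2k))=\Omega(\Delta/(\ell^3k))$, which proves the claim.

*Conclusion.* While $\Delta\ge\epsilon n$, a move of cost $m$ multiplies $\Delta$ by at most $\exp(-m/(K\ell^3k))$. Initially $\Delta\le n$, and $e^{-\ell}\le\epsilon$. Hence $\Delta\le\epsilon n$ at termination, and $\|x\|_1=O(\ell^4k)$. ∎

### A.3 Hardness results

#### A.3.1 Proof of Theorem 3.5

For a weighted undirected graph, let $\mu$ be the stationary measure of its random walk. The *expansion* of a set $X$ is the probability that one step from a stationary random vertex of $X$ leaves $X$. Let $\Gamma_\rho(m)$ be the probability that two $\rho$-correlated standard Gaussians both lie in a given half-line of measure $m$.

By [16, Theorem 3.5], for all $q\in\mathbb N$ and $\sigma,\tau>0$, it is SSE-hard to distinguish these two cases.

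- **Yes:** some set of measure $1/q$ has expansion at most $\sigma+o(\sigma)$, where the error term does not depend on $q$.
- **No:** every set of measure $m$ has expansion at least $1-(\Gamma_{1-\sigma/2}(m)+\tau)/m$.

Take a large constant $q$, and set $\sigma=8/\ln q$ and $\tau=q^{-3}$. Gaussian hypercontractivity gives $\Gamma_\rho(m)\le m^{2/(1+\rho)}$. So in the No case every set of measure $m\in[q^{-2}/2,\,2q^{-1/2}]$ has expansion at least $1-m^{\sigma/4}-\tau/m\ge0.6$.

**Construction.** Let the graph have $N$ vertices and symmetric weights $\omega(u,v)$, normalized so that $\sum_v\omega(u,v)=\mu(u)$. Below, $o(1)$ refers to $N\to\infty$.

Replace each vertex $u$ by a group of $n_u=\lceil N^4\mu(u)\rceil+N^2$ agents. For agents $i,j$ in different groups $u,v$, put $P_{ij}=N^4\omega(u,v)/(n_un_v)$. Spread the remaining mass of each row evenly over its own group. Then $P$ is symmetric and stochastic, is constant on each pair of groups, and has entries at most $N^{-2}$.

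A vertex set $X$ becomes a union of groups with $(\mu(X)+o(1))n$ agents. Its cut weight is multiplied by $N^4=(1-o(1))n$. So in the Yes case some union of groups $U$ has size $(1+o(1))n/q$ and expansion at most $2\sigma$. In the No case every union of groups with size in $[n/q^2,n/\sqrt q]$ has expansion at least $1/2$.

Set
$$D=\lfloor(\ln q)/100\rfloor,\qquad W=DP,\qquad k=\lfloor5n/(Dq)\rfloor,\qquad g=Dk/25.$$
The classifiers are independent fair coins, and $\varphi=1$. We have
$$(1+D)\bar W=I+DQ,\qquad Q=P\bar W=\bar WP=\sum_{t\ge1}\frac{D^{t-1}}{(1+D)^t}P^t.$$
The matrix $Q$ is stochastic and has entries at most $N^{-2}$. It describes a walk of mean length $1+D$.

For a set $S$, put $h=DQ\mathbf 1_S$. The squared entries in each row of $Q$ sum to at most $N^{-2}$. So by Chebyshev's inequality, each $i\notin S$ satisfies
$$(1+D)Z_i=\xi_i+o(1),\qquad(1+D)Z_i^S=\xi_i+h_i+o(1)$$
with probability $1-o(1)$, uniformly in $i$ and $S$. Also $(1+D)\bar W_{ii}=1+o(1)$. Thus $h_i\ge2$ implies $\mathcal G_i^1(S)=1/2-o(1)$. For $i\notin S$, $h_i<1/2$ implies $\mathcal G_i(S)=o(1)$.

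**Yes case.** Select $\lceil4n_u/D\rceil$ agents from each group in $U$. This uses at most $k$ agents and gives $h\ge4Q\mathbf 1_U$.

By a union bound over its steps, the $Q$-walk from a uniform agent of $U$ ends outside $U$ with probability at most $2\sigma(1+D)\le1/4$. So at least half of $U$ has $(Q\mathbf 1_U)_i\ge1/2$, and hence $h_i\ge2$. Therefore $\mathrm{OPT}_1(k)\ge n/(5q)\ge g$.

**No case.** Let $\beta=D/2000$, which is at least one for large $q$. Let $|S|\le\beta k$. The vector $h=\bar W(DP\mathbf 1_S)$ is constant on groups, and its entries sum to $D|S|$.

Put $f=\min\{1,(4h-1)_+\}$ and $U'=\{h\ge1/2\}$. Lemma A.1(3) gives $\mathcal E(f)\le4D|S|$. The support of $f$ has size at most $4D|S|\le n/\sqrt q$.

Suppose $|U'|\ge n/q^2$. Then every set $\{f^2>s\}$ with $0\le s<1$ has expansion at least $1/2$. Integrating over $s$ and applying Cauchy–Schwarz,
$$\tfrac12\|f\|_2^2\le\sum_{i<j}P_{ij}|f_i^2-f_j^2|\le\sqrt{f^{\mathsf T}(I-P)f}\,\sqrt{2\|f\|_2^2}.$$
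Hence $D|U'|/8\le\mathcal E(f)$, which gives $|U'|\le32|S|$. Whether or not $|U'|\ge n/q^2$, we conclude that
$$\mathcal G(S)\le33|S|+n/q^2+o(n)\le35\beta k<g/2.$$
Finally, $n/k\to\lambda=Dq/5$ and $\beta=\Omega(\ln\lambda)$, and $g\ge2k$ for large $q$. ∎

#### A.3.2 Proof of Theorem 3.6

We use [17, Theorem 1]. Assume the Almost-Exponential Time Hypothesis, and put $\rho=2^{(\log_2N)^{1-\delta/2}}$. Then no polynomial-time algorithm, given an $N$-vertex graph $H$ and an integer $\kappa$, distinguishes these two cases.

- **Yes:** $H$ has a $\kappa$-clique.
- **No:** every $\kappa$ vertices span at most $\binom\kappa2/\rho$ edges.

We may assume that $\kappa\ge2$ and that $N$ is large. Write $E(X)$ for the set of edges spanned by $X$. In each setting we construct an instance with $N\le n\le N^{14}$ agents, a budget $k$ and a number $T$, with two properties.

1. A $\kappa$-clique gives $\mathrm{OPT}_\eta(k)\ge g:=\frac T2\binom\kappa2$.
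2. Every $S$ with $|S|\le\beta k$ has $\mathcal G(S)\le T(|E(X)|+O(1/N))$ for some vertex set $X$ with $|X|\le4\beta\kappa$.

These suffice. In the No case, averaging over $\kappa$-subsets gives $|E(X)|\le32\beta^2\binom\kappa2/\rho$. Since $\beta=\rho^{o(1)}$ and $\rho\le N$, property 2 then yields $\mathrm{OPT}_0(\beta k)\le g/\beta$. Below we also use $\beta\le N$.

**Groups.** The undirected constructions partition the agents into groups. A *link of strength* $c_{AB}$ gives weight $c_{AB}/(|A||B|)$ to each pair in $A\times B$. *Cohesion* $K$ gives weight $K/|A|$ to each pair inside $A$; it is zero unless specified. Let $c_A=\sum_Bc_{AB}$, and let bars denote group averages.

Average the FJ equations over $A$, and then subtract the result from the equation of $i\in A$. This gives
$$|A|(\bar Z_A-\bar\xi_A)=\sum_Bc_{AB}(\bar Z_B-\bar Z_A),\qquad Z_i-\bar Z_A=\frac{\xi_i-\bar\xi_A}{1+K+c_A/|A|}.\tag{2}$$
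These identities hold for any innate vector, so they hold both before and after an intervention. For innate values in $[-1,1]$, they imply $|\bar Z_A-\bar\xi_A|\le2c_A/|A|$. Applied to a unit vector, they give $\bar W_{ii}\le1/|A|+1/(1+K)$.

**(a) Directed networks.** Let $T=N^5$ and $k=\kappa$. All classifiers always err. Each vertex of $H$ is an agent who listens to nobody. For each edge $uv$, add $T$ agents who listen to $u$ and $v$ with weight one.

Such an agent has $Z_i=(\xi_i+\xi_u+\xi_v)/3$ and $\bar W_{ii}=1/3$. If unselected, she is corrected exactly when both $u$ and $v$ are selected. She then moves by $4/3$, which gives property 1. With $X$ the set of selected vertices, $\mathcal G(S)\le T|E(X)|+|S|$, which gives property 2.

**(b) No margin.** Let $T=N^5$, $k=\kappa$ and $c=1/(8TN)$. Each vertex is a single agent who always errs. For each edge $uv$, add $T$ gadgets. A gadget contains an agent $o$ who always errs, and a pair $B$ of fair coins with cohesion $13/c$. Link $B$ with strength $c$ to each of $u$, $v$ and $o$.

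By (2), each single agent stays within $1/4$ of her innate value. Consider a gadget that contains no selected agent. If its coins agree, both members of $B$ keep that sign. If they disagree, then
$$\bar Z_B=\frac{c\,(Z_u+Z_v+Z_o)}{2+3c}.$$
This has absolute value at least $c/12$ and the sign of $\xi_u+\xi_v+\xi_o$. Both members of $B$ lie within $c/13$ of it.

So the gadget gains exactly $1$ in expectation if $u$ and $v$ are selected, and $0$ otherwise. This gives property 1. With $X$ the set of selected vertices, $\mathcal G(S)\le T|E(X)|+3|S|$, which gives property 2.

**(c) Classifiers that never err.** Let $T=N^5$ and $k=32N\kappa$. Each vertex $v$ is a group $A_v$ of $32N$ agents who always err. Add a group $O$ of $N^{13}$ agents who always err. Each edge $uv$ is a group $B$ of $T$ agents who never err, with cohesion $T$. Link $B$ with strength $2$ to each of $A_u$ and $A_v$, and with strength $T+2$ to $O$.

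For $|S|\le\beta k$, (2) gives $|\bar Z_{A_v}-\bar\xi_{A_v}|\le1/8$ and $\bar Z_O=-1+O(N^{-6})$. Unselected members of $O$ remain faulty. All members of $B$ have the same value, which satisfies
$$(2T+6)\bar Z_B=2(\bar Z_{A_u}+\bar Z_{A_v}-1)+o(1).$$

Initially the right side is below $-5$. If $A_u$ and $A_v$ are fully selected, it exceeds $1$. The movement is then at least $6/(2T+6)\ge2/T\ge\bar W_{ii}$, which gives property 1.

If at most a quarter of $A_u$ is selected, the right side is at most $-3/4+o(1)$. Let $X$ consist of the vertices whose groups are more than a quarter selected. Then $|X|\le4\beta\kappa$ and $\mathcal G(S)\le T|E(X)|+32N^2+|S|$, which gives property 2.

**(d) No credit for selected agents.** Let $T=1$ and $k=\kappa N^2$. Each vertex $v$ is a group $A_v$ of $N^2$ agents with independent errors of rate $1/4$. Add a group $O$ of $N^5$ agents who always err. All these groups have cohesion $9$. Each edge $uv$ is a single agent who always errs. She is linked to $A_u$, $A_v$ and $O$ with strengths $100$, $100$ and $175$.

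Fix $S$ with $|S|\le\beta k$, and let $s_v$ be the selected fraction of $A_v$. By Hoeffding's inequality, with probability $1-e^{-\Omega(N)}$, every $\bar\xi_{A_v}$ is within $N^{-1/2}$ of its mean both before and after the intervention. These means are $1/2$ and $(1+s_v)/2$.

On this event, (2) shows that all members of the groups $A_v$ are correct from the start, and that all members of $O$ remain faulty. The agent $i$ of edge $uv$ is initially faulty and satisfies
$$376\,Z_i^S=\pm1+50(s_u+s_v)-75+o(1),$$
where the sign records whether she is selected.

She remains faulty if $\min(s_u,s_v)\le1/4$. This gives property 2 with $X=\{v:s_v>1/4\}$.

If $s_u=s_v=1$, she is corrected and moves by at least $(100-o(1))/376$. This exceeds $\bar W_{ii}$, because
$$376\,\bar W_{ii}=1+\sum_jW_{ij}\bar W_{ji}\le1+\max_jW_{ij}=1+o(1).$$
Property 1 follows. ∎
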